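\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\C{\mathbb C}
\def\cB{\mathcal B}\def\cF{\mathcal F}\def\cK{\mathcal K}\def\cL{\mathcal L}
\def\cM{\mathcal M}\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\sU{\mathscr U}\def\Th{\Theta}\def\e{\varepsilon}\def\wt{\widetilde}
\newcommand{\col}[1]{\binom{I}{#1}}

\begin{document}

\title{\bf The Spectrum of the Hessian in Infinite Horizon Mean-Field Linear-Quadratic Problems with Switching}
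\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study the spectrum of the Hessian of an infinite horizon linear-quadratic cost with conditional mean-field terms and finite-state Markov switching. The coefficients depend only on the regime, the uncontrolled system is mean-square stable, and the initial time is positive. No convexity is assumed. We show that a complex number lies outside the spectrum if and only if the correspondingly shifted algebraic Riccati equations have a stabilizing solution. The spectrum consists of finitely many bands (compact intervals or points), there are finitely many eigenvalues, and there is no singular continuous spectrum. For a scalar control and a given chain, the supremum of the number of bands is $3c$, where $c$ counts the sequences of successively accessible regimes. Without mean-field terms it is $c$. It is finite exactly when no two accessible regimes communicate.

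\medskip
\noindent{\bf Keywords:} Linear-quadratic problem, conditional mean-field, Markov switching, algebraic Riccati equation, band spectrum.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 47A10, 47B35.

\section{Introduction}

Stochastic linear-quadratic (LQ, for short) control with indefinite weights has been an active subject since Chen--Li--Zhou \cite{CLZ}. The infinite horizon case was treated by Ait Rami--Zhou \cite{AZ} and Sun--Yong \cite{SY}, and Damm--Jacob \cite{DJ} related the Riccati equation to coercivity of the cost. Mei--Wei--Yong \cite{MWY} included a Markov chain together with mean-field terms conditioned on it, and Mei--Wang--Wei--Yong \cite{MWWY} allowed indefinite weights in that model. For recent work on switching problems, see \cite{DWXZ,GWW}. These works concern minimization, which requires the Hessian $\cK$ of the cost to be nonnegative. This is a condition on the bottom of its spectrum only.

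For deterministic systems much more is known, because $\cK$ is then a Toeplitz (Wiener--Hopf) operator; see Jonckheere--Silverman \cite{JS}. Ionescu--Weiss \cite{IW} characterized its invertibility by a stabilizing Riccati solution. For a scalar control, its spectrum is an interval by Hartman--Wintner \cite{HW}, and by Rosenblum \cite{Ro} it is absolutely continuous unless $\cK$ is a multiple of the identity. On the stochastic side, Peng \cite{Pe} studied eigenvalues of Hamiltonian systems on a finite horizon. We know of no published description of the spectrum for infinite horizon problems with multiplicative noise or switching.

To be specific, let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\cM=\{1,\dots,m_0\}$ with generator $\Lambda=(\lambda_{\iota\jmath})$, where some rates may vanish. Let $\mathbb F=\{\cF_t\}$ be the augmented filtration of $(W,\alpha)$, and let $\E^\alpha_t$ be the conditional expectation given $\alpha$ up to time $t$. Consider
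\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big(AX+\wt A\E^\alpha_tX+Bu+\wt B\E^\alpha_tu\big)dt+\big(CX+\wt C\E^\alpha_tX+Du+\wt D\E^\alpha_tu\big)dW,\quad t\ge s,\\
X(s)&=x,\qquad \alpha(s)=\iota_0,
\end{aligned}\right.
\end{equation}
with $n$-dimensional state and $m$-dimensional control, and the cost functional
\begin{equation}\label{cost}
\begin{aligned}
J(x;u)=\E\int_s^\infty\Big[&\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\\
&+\langle\wt Q\E^\alpha_tX,\E^\alpha_tX\rangle+2\langle\wt S\E^\alpha_tX,\E^\alpha_tu\rangle+\langle\wt R\E^\alpha_tu,\E^\alpha_tu\rangle\Big]dt.
\end{aligned}
\end{equation}
All coefficients are real matrix functions of $\alpha(t)$. The weights $Q,\wt Q,R,\wt R$ are symmetric and otherwise arbitrary. We take $s>0$, so that $x$ may depend on $W$, and we assume that the uncontrolled system is mean-square stable. As in \cite{MWWY}, a stabilizable system is brought to this form by a preliminary feedback, and our results then concern the new control variable.

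Under these assumptions $J(0;u)=\langle\cK u,u\rangle$ for a bounded self-adjoint operator $\cK$, which we call the \emph{Hessian}. It is the operator $\cK_2(s,\iota_0)$ of \cite[Proposition 3.1]{MWWY}. That paper adds $\delta\|u\|^2$, $\delta>0$, to a cost which is bounded below, and obtains a system of algebraic Riccati equations (AREs, for short). These equations make sense for every cost and every complex $\delta$, which suggests the following question.

\medskip
\noindent{\bf Problem (S).} For which $\delta\in\C$ do the regularized AREs have a stabilizing solution? What is the spectrum $\sigma(\cK)$, and how do the chain and the mean-field terms affect it?
\medskip

We first prove that a stabilizing solution exists exactly when $-\delta\notin\sigma(\cK)$. From this we deduce that $\sigma(\cK)$ has finitely many connected components, called \emph{bands}, and that $\cK$ is purely absolutely continuous off a finite set.

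For a scalar control we say more. With one regime and no mean-field terms, the theorems of Hartman--Wintner and Rosenblum remain true under multiplicative noise. Either switching or a mean-field term can make both fail, and we find the exact supremum of the number of bands for every chain. For instance, for the chain $1\to2\to\cdots\to m_0$ started at $1$, the largest number of bands over all state dimensions is
$$3\,(2^{m_0}-1)\quad\text{with mean-field terms},\qquad 2^{m_0}-1\quad\text{without them}.$$
If two accessible regimes communicate, there is no bound independent of $n$.

Several ideas are borrowed. Bounding feedback gains through a Lyapunov equation comes from \cite{SY} and the proof of \cite[Theorem 4.1]{MWWY}; we combine it with continuation in the complex plane, which replaces convexity. For operators on trees, Keller--Lenz--Warzel \cite{KLW} obtained finitely many bands from real algebraic geometry, and Avni--Breuer--Simon \cite{ABS} excluded singular continuous spectrum by showing that Green functions are algebraic. In our argument the AREs take the place of their recursions. The proof of Theorem \ref{ac} evaluates causal operators at matrix points, as is customary in noncommutative function theory; see, for example, \cite{JMS}.

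Section 2 contains preliminaries. Section 3 characterizes the resolvent set, Section 4 establishes the band structure and the spectral type, and Section 5 counts the bands. Section 6 concludes.

\section{Preliminaries}

We fix $s>0$ and $\iota_0$, and work conditionally on $\alpha(s)=\iota_0$. Regimes that cannot be reached from $\iota_0$ do not affect $\cK$ and are deleted. Thus \emph{every regime is accessible from $\iota_0$}.

States and controls are allowed to be complex. The space $\sU=L^2_{\mathbb F}(s,\infty;\C^m)$ of square-integrable progressively measurable controls has its usual norm and the bilinear pairing $[u,v]=\E\int_s^\infty u^\top v\,dt$. For an operator $F$ on $\sU$, we write $F^\top$ for the transpose in this pairing, so that $\|F^\top\|=\|F\|$. A bar denotes complex conjugation and a star the Hermitian adjoint. We extend $\cK$ complex linearly and put $\rho(\cK)=\C\setminus\sigma(\cK)$.

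A \emph{family} is a collection of matrices $Y=(Y_k(\iota))$ indexed by $k\in\{1,2\}$ and $\iota\in\cM$. Operations and inequalities between families are understood index by index. We write $\Lambda[Y_k](\iota)=\sum_\jmath\lambda_{\iota\jmath}Y_k(\jmath)$, and usually suppress the arguments $\iota$ and $\alpha(t)$.

\subsection{Orthogonal decomposition}

Let $\Pi_2=\E^\alpha_t$ and $\Pi_1=I-\Pi_2$, and write $X_k=\Pi_kX$, $u_k=\Pi_ku$, $x_k=\Pi_kx$. Put $A_1=A$, $A_2=A+\wt A$, and likewise for the other coefficients. By \cite[Section 2.2]{MWY}, equation \eqref{state} is equivalent to
\begin{equation}\label{split}
dX_1=(A_1X_1+B_1u_1)dt+\sum_{k=1}^2(C_kX_k+D_ku_k)dW,\qquad dX_2=(A_2X_2+B_2u_2)dt.
\end{equation}
Set $\zeta_1=W(s)/\sqrt s$ and $\zeta_2=1$. For $\xi\in\C^n$, the initial state $x=\zeta_k\xi$ satisfies $\Pi_kx=x$ and $\E|x|^2=|\xi|^2$.

For a family $Y$ of complex $n\times n$ matrices, define
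$$N_k(Y)=\begin{pmatrix}\Lambda[Y_k]+Y_kA_k+A_k^\top Y_k+C_k^\top Y_1C_k&\ Y_kB_k+C_k^\top Y_1D_k\\ B_k^\top Y_k+D_k^\top Y_1C_k&D_k^\top Y_1D_k\end{pmatrix}.$$
If $(X,u)$ and $(X',u')$ solve \eqref{split}, It\^o's formula gives
\begin{equation}\label{ito}
\frac d{dt}\sum_k\E\big[X_k'^\top Y_kX_k\big]=\sum_k\E\Big[\binom{X_k'}{u_k'}^{\!\top}N_k(Y)\binom{X_k}{u_k}\Big].
\end{equation}
The mixed terms in the quadratic variation vanish because $\E^\alpha_t[C_1X_1+D_1u_1]=0$. Since the coefficients are real, we may take $(X',u')=(\overline X,\overline u)$.

\subsection{Complex stabilizers}

For families $\Th,\Th'$ of complex $m\times n$ matrices, define linear maps on families by
$$\cB_{\Th',\Th}(Y)_k=\col{\Th_k'}^{\!\top}N_k(Y)\col{\Th_k},\qquad \cL_\Th=\cB_{\overline\Th,\Th}.$$
With $A_k^\Th=A_k+B_k\Th_k$ and $C_k^\Th=C_k+D_k\Th_k$, this means
$$\cL_\Th(Y)_k=\Lambda[Y_k]+Y_kA_k^\Th+(A_k^\Th)^*Y_k+(C_k^\Th)^*Y_1C_k^\Th.$$

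\begin{definition}
We call $\Th$ a \emph{stabilizer} if $\cL_\Th(\Phi)<0$ for some Hermitian family $\Phi\ge0$.
\end{definition}

Such a $\Phi$ is positive definite, because $\Phi_k(\iota)\xi=0$ implies $\xi^*\cL_\Th(\Phi)_k(\iota)\xi\ge0$. For real $\Th$ we therefore recover the dissipative strategies of \cite{MWY,MWWY}, which are the $L^2$-stabilizers. Our standing hypothesis is (A2)$'$ of \cite{MWWY}:

\medskip
\noindent{\bf (H)} $\Th=0$ is a stabilizer.

\begin{lemma}\label{stab}
{\rm(i)} $\Th$ is a stabilizer if and only if $\cL_\Th$ is Hurwitz, that is, all its eigenvalues have negative real part. In that case $-\cL_\Th^{-1}$ preserves positive semidefiniteness. In particular, the stabilizers form an open set.

{\rm(ii)} Let $\Th$ be a stabilizer, $v\in\sU$ and $u_k=\Th_kX_k+v_k$. Then $\E|X(t)|^2\to0$ and $\|X\|^2\le\kappa(\E|x|^2+\|v\|^2)$, with $\kappa$ independent of $x$ and $v$.

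{\rm(iii)} If $\Th$ and $\Th'$ are stabilizers, then $\cB_{\Th',\Th}$ is invertible.
\end{lemma}

\begin{proof}
(i) The map $\cL_\Th$ is the sum of a Lyapunov operator and a map preserving semidefiniteness, so $e^{t\cL_\Th}$ preserves semidefiniteness for $t\ge0$. The generalized Lyapunov theorem \cite[Chapter 3]{Da} says that such a map is Hurwitz if and only if it sends some $\Phi>0$ to a negative definite family. In that case $-\cL_\Th^{-1}=\int_0^\infty e^{t\cL_\Th}dt$.

(ii) By \eqref{ito} and Young's inequality, $V(t)=\sum_k\E[X_k^*\Phi_kX_k]$ satisfies $V'\le-\e V+\kappa'\E|v|^2$ for some $\e,\kappa'>0$. Both claims follow.

(iii) Let $\cB_{\Th',\Th}(Y)=0$. Start the chain in any regime $\iota$, and run the feedbacks $\Th$ and $\Th'$ from $\zeta_k\xi$ and $\zeta_k\xi'$. The expectation differentiated in \eqref{ito} is constant, and it tends to zero by (ii). Hence $\xi'^\top Y_k(\iota)\xi=0$ for all $k,\iota,\xi,\xi'$.
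\end{proof}

Under (H), for $z\in\C$ we may define the bounded bilinear form
$$J_z(x',u';x,u)=\sum_k\E\int_s^\infty\binom{X_k'}{u_k'}^{\!\top}M_k(z)\binom{X_k}{u_k}dt,\qquad M_k(z)=\begin{pmatrix}Q_k&S_k^\top\\S_k&R_k-zI\end{pmatrix}.$$
For real data, $J_0(x,u;x,u)$ is the cost \eqref{cost}. Consequently $J_z(0,u';0,u)=[u',(\cK-z)u]$.

\section{Invertibility}

For $z\in\C$ and a complex symmetric family $P=P^\top$, write
$$\begin{pmatrix}\cQ_k&\cS_k^\top\\ \cS_k&\cR_k\end{pmatrix}=M_k(z)+N_k(P).$$
In particular, $\cR_k=R_k-zI+D_k^\top P_1D_k$. We consider the AREs
\begin{equation}\label{are}
\cQ_k-\cS_k^\top\cR_k^{-1}\cS_k=0,\qquad \det\cR_k\ne0,\qquad k=1,2.
\end{equation}
These are the equations of \cite[Theorem 3.4]{MWWY} with $\delta=-z$ and without the sign condition. A solution is \emph{stabilizing} if its gain $\Th=-\cR^{-1}\cS$ is a stabilizer. Let $\mathscr Z$ be the set of $z$ for which such a solution exists.

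We also write $\cR$ for the operator $u\mapsto\sum_k\cR_k(\alpha)u_k$ on $\sU$. Finally, put
$$F_\Th u=u-\sum_k\Th_k(\alpha)X_k,$$
where $X$ is the state with control $u$ and $x=0$. By (H), $\|F_\Th\|\le1+\kappa|\Th|$ with $\kappa$ independent of $\Th$. If $\Th$ is a stabilizer, then $F_\Th$ is boundedly invertible by Lemma \ref{stab}(ii), and $F_\Th^{-1}v$ is the closed-loop control $u_k=\Th_kX_k+v_k$.

\begin{proposition}\label{basic}
Let {\rm(H)} hold.

{\rm(i)} For $z\in\mathscr Z$ the stabilizing solution $P(z)$ is unique, and
\begin{equation}\label{factor}
\cK-z=F_{\Th(z)}^\top\,\cR(z)\,F_{\Th(z)}.
\end{equation}

{\rm(ii)} The set $\mathscr Z$ is open and nonempty, and $P(\cdot)$ is holomorphic on it. For real $z\in\mathscr Z$, the family $P(z)$ is real and $dP/dz\le0$.

{\rm(iii)} Suppose that $z_\nu\in\mathscr Z$ tends to $z$, that $\Th(z_\nu)$ tends to a stabilizer, and that $\cR(z_\nu)^{-1}$ is bounded. Then $z\in\mathscr Z$.
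\end{proposition}

\begin{proof}
(i) Equation \eqref{are} and the definition of $\Th$ give
\begin{equation}\label{block}
M(z)+N(P)=(-\Th,\ I)^\top\,\cR\,(-\Th,\ I).
\end{equation}
Let $P'$ be another stabilizing solution, with gain $\Th'$. Subtract the two versions of \eqref{block}, and multiply by $\col{\Th'}^\top$ on the left and by $\col\Th$ on the right. The result is $\cB_{\Th',\Th}(P-P')=0$, so $P=P'$. Next, integrating \eqref{ito} with $Y=P$ and using \eqref{block}, we obtain
\begin{equation}\label{square}
J_z(x',u';x,u)=\sum_k\E\big[x_k'^\top P_k(\iota_0)x_k\big]+\sum_k\E\int_s^\infty(u_k'-\Th_kX_k')^\top\cR_k(u_k-\Th_kX_k)\,dt.
\end{equation}
The case $x=x'=0$ is \eqref{factor}.

(ii) The derivative of $\cQ-\cS^\top\cR^{-1}\cS$ with respect to $P$ is $\cB_{\Th,\Th}$. This map preserves symmetric families, and it is invertible at a stabilizing solution. The holomorphic implicit function theorem and Lemma \ref{stab}(i) show that $\mathscr Z$ is open and $P(\cdot)$ is holomorphic.

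With $w=1/z$, we have $\cR_k^{-1}=-w\,[I-w(R_k+D_k^\top P_1D_k)]^{-1}$. At $w=0$ the equation becomes $\cL_0(P)+Q=0$, with gain zero. The same theorem therefore shows that $\mathscr Z$ contains all $z$ of large modulus.

For real $z$, uniqueness gives $P=\overline P$. Differentiating \eqref{are} then gives $\cL_\Th(dP/dz)=\Th^\top\Th\ge0$, so $dP/dz\le0$.

(iii) By \eqref{block}, $\cB_{\Th,\Th}(P)=-\col\Th^\top M(z_\nu)\col\Th$ at each $z_\nu$. By Lemma \ref{stab}(iii), $P(z_\nu)$ converges. The limit of $\cR(z_\nu)$ is invertible, so we may pass to the limit in \eqref{are} and in the formula for the gain.
\end{proof}

We can now answer the first part of Problem (S).

\begin{theorem}\label{resolvent}
Under {\rm(H)}, the following are equivalent for every $z\in\C$.

{\rm(i)} The operator $\cK-z$ is boundedly invertible.

{\rm(ii)} The AREs \eqref{are} have a stabilizing solution.
\end{theorem}

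\begin{proof}
(ii)$\Rightarrow$(i): All three factors in \eqref{factor} are invertible.

(i)$\Rightarrow$(ii): Since $\sigma(\cK)$ is a compact subset of $\R$, the set $\rho(\cK)$ is connected. Its subset $\mathscr Z$ is open and nonempty, so it suffices to show that $\mathscr Z$ is closed in $\rho(\cK)$. Let $z_\nu\in\mathscr Z$ tend to $z\in\rho(\cK)$. Then $\|(\cK-z_\nu)^{-1}\|$ is bounded. Below, $\Th=\Th(z_\nu)$, and $\kappa$ denotes constants independent of $\nu$.

Let $(X,u)$ be the closed-loop pair with gain $\Th$ and $x=\zeta_k\xi$. By \eqref{square}, for every $u'\in\sU$,
$$0=J_{z_\nu}(0,u';x,u)=[u',(\cK-z_\nu)u]+J_0(0,u';x,0).$$
Hence $\|u\|\le\kappa|\xi|$, and then $\|X\|\le\kappa|\xi|$ by (H). Put $\Phi=-\cL_\Th^{-1}(I+\Th^*\Th)\ge0$. By \eqref{ito},
$$\xi^*\Phi_k(\iota_0)\xi=\|X\|^2+\|u\|^2.$$
Thus $\Phi_1(\iota_0)$ and $\Phi_2(\iota_0)$ are bounded in $\nu$.

Dropping two nonnegative terms from the equation for $\Phi$, we get, for every $k$ and $\iota$,
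$$\Th_k(\iota)^*\Th_k(\iota)+\sum_{\jmath\ne\iota}\lambda_{\iota\jmath}\Phi_k(\jmath)\le-\big(\lambda_{\iota\iota}\Phi_k+\Phi_kA_k^\Th+(A_k^\Th)^*\Phi_k\big)(\iota)\le\kappa|\Phi_k(\iota)|\big(1+|\Th_k(\iota)|\big)I.$$
If $\Phi_k(\iota)$ is bounded, this bounds first $\Th_k(\iota)$ and then each $\Phi_k(\jmath)$ with $\lambda_{\iota\jmath}>0$. By accessibility, the whole families $\Th$ and $\Phi$ are bounded. They converge along a subsequence, and the limits satisfy $\Phi\ge0$ and $\cL_\Th(\Phi)\le-I$. So the limiting gain is a stabilizer.

Finally, $\cR(z_\nu)^{-1}=F_\Th(\cK-z_\nu)^{-1}F_\Th^\top$ is bounded in operator norm. Testing it on the controls $\zeta_ke^{-t}{\bf1}_{\{\alpha(t)=\iota\}}v$, $v\in\C^m$, bounds each matrix $\cR_k(\iota)^{-1}$. Proposition \ref{basic}(iii) now gives $z\in\mathscr Z$.
\end{proof}

\begin{remark}\label{nomf}
Suppose there are no mean-field terms, that is, all coefficients with a tilde vanish. If $P_1$ and $\Phi_1$ satisfy the Riccati equations and the Lyapunov inequalities with $k=1$, then $(P_1,P_1)$ and $(\Phi_1,\Phi_1)$ satisfy all of them. Thus \eqref{are} reduces to its equations with $k=1$, and $P_2(z)=P_1(z)$.
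\end{remark}

\section{Band Structure}

The following is our main result on the shape and type of the spectrum.

\begin{theorem}\label{bands}
Under {\rm(H)}, there is a finite set $\mathscr E\subset\R$ such that the following hold.

{\rm(i)} $\sigma(\cK)$ is a finite union of compact intervals, some of which may be points.

{\rm(ii)} $\cK$ is purely absolutely continuous on $\R\setminus\mathscr E$. In particular, it has no singular continuous spectrum and only finitely many distinct eigenvalues.

{\rm(iii)} For $\lambda\in\R\setminus\mathscr E$, the limit $\Th_\lambda=\lim_{\e\downarrow0}\Th(\lambda+\mathrm i\e)$ exists. The largest real part of an eigenvalue of $\cL_{\Th_\lambda}$ is zero if $\lambda\in\sigma(\cK)$, and negative otherwise.
\end{theorem}

\begin{proof}
(i) By Theorem \ref{resolvent}, a real $z$ lies in $\rho(\cK)$ if and only if there are families $P=P^\top$, $\Th$ and $\Phi=\Phi^*$ with
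$$\cS+\cR\Th=0,\quad\cQ+\cS^\top\Th=0,\quad\det\cR\ne0,\quad\Phi\ge0,\quad\cL_\Th(\Phi)<0.$$
These conditions are semialgebraic in the real and imaginary parts of the unknowns. By the Tarski--Seidenberg theorem \cite[Section 2.2]{BCR}, projections of semialgebraic sets are semialgebraic. Hence the compact set $\sigma(\cK)\subset\R$ is semialgebraic, which is (i).

(ii) Consider the complex algebraic set of all $(z,P,\Th,Y)$ with
$$P=P^\top,\quad\cR Y=I,\quad\Th=-Y\cS,\quad\cQ+\cS^\top\Th=0.$$
Near a stabilizing solution, it coincides with the graph of $z\mapsto(P(z),\Th(z),\cR(z)^{-1})$, by the uniqueness part of the implicit function theorem. It has dimension one there, so a piece of this graph lies on an algebraic curve. Every entry $f$ of $\Th(\cdot)$ or $\cR(\cdot)^{-1}$ therefore satisfies an equation
\begin{equation}\label{alg}
p_d(z)f(z)^d+\dots+p_0(z)=0,\qquad d\ge1,\quad p_d\not\equiv0,
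\end{equation}
with polynomial coefficients. By analytic continuation, it holds throughout $\rho(\cK)$. Let $\mathscr E$ consist of the real zeros of the finitely many leading coefficients. Fix a compact interval $\Delta\subset\R\setminus\mathscr E$. Since $|f|\le1+\max_j|p_j/p_d|$, the families $\Th(z)$ and $\cR(z)^{-1}$ are bounded for $\operatorname{Re}z\in\Delta$ and small $\operatorname{Im}z>0$.

Let $u\in\sU$ vanish after some time $T$, and write $F=F_{\Th(z)}$. By \eqref{factor},
\begin{equation}\label{green}
\langle(\cK-z)^{-1}u,u\rangle=\big[(F^{-1})^\top\overline u,\ \cR(z)^{-1}(F^{-1})^\top u\big].
\end{equation}
Now $\|(F^{-1})^\top{\bf1}_{[s,T]}\|=\|{\bf1}_{[s,T]}F^{-1}\|$. By Gronwall's inequality for the closed-loop equation on $[s,T]$, this norm is bounded in terms of $T$ and $|\Th(z)|$; no stability margin is needed. Hence \eqref{green} stays bounded as $\operatorname{Im}z\downarrow0$, uniformly for $\operatorname{Re}z\in\Delta$. By Stieltjes inversion, the spectral measure of $u$ has a bounded density in the interior of $\Delta$. Such $u$ are dense in $\sU$, so the spectral projection of every Lebesgue null Borel subset of $\R\setminus\mathscr E$ vanishes.

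(iii) As $\e\downarrow0$, each entry $f(\lambda+\mathrm i\e)$ is bounded. Its set of limit points is connected, and it is finite by \eqref{alg}. So the limit exists. By continuity, the eigenvalues of $\cL_{\Th_\lambda}$ have nonpositive real parts. If these are all negative, then $\lambda\in\rho(\cK)$ by Proposition \ref{basic}(iii). Conversely, if $\lambda\in\rho(\cK)$, then $\Th_\lambda=\Th(\lambda)$ is a stabilizer.
\end{proof}

The square-integrable nonhomogeneous terms and linear weights allowed in \cite{MWWY} change the cost to $\langle\cK u,u\rangle+2\langle g,u\rangle+\text{const}$. Every real $g\in\sU$ arises from some linear control weight. Stationary controls of the regularized cost are the solutions of $(\cK+\delta)u=-g$, so we obtain the following.

\begin{corollary}
Let {\rm(H)} hold. For all but finitely many $\delta\in\R$, the cost $J+\delta\|u\|^2$ has at most one stationary control, whatever the data. It has exactly one for all data if and only if \eqref{are} has a stabilizing solution at $z=-\delta$. These $\delta$ form a finite union of open intervals.
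\end{corollary}

In the simplest stochastic case, the exceptional eigenvalues can be ruled out.

\begin{theorem}\label{ac}
Let {\rm(H)} hold, let $m=m_0=1$, and suppose there are no mean-field terms. Then $\cK$ is either a multiple of the identity or purely absolutely continuous.
\end{theorem}

\begin{proof}
\emph{Step 1. A matrix transform.} For $N\ge1$, let $\mathscr D_N$ be the open convex set of pairs $(a,b)$ of complex $N\times N$ matrices with $a+a^*+b^*b<0$. The solution of $d\Psi=a\Psi\,dt+b\Psi\,dW$, $\Psi(s)=I$, decays exponentially in mean square and is independent of $\cF_s$. For a square-integrable $\cF_s$-measurable scalar $\eta$, put
$$\widehat u(a,b)=\E\int_s^\infty\eta\,u(t)\Psi(t)\,dt,\qquad u\in\sU.$$
We claim that for every $u\ne0$, this matrix is invertible for some $\eta$, $N$ and $(a,b)$.

Let $u^{(l)}(t_1,\dots,t_l,t)$ be the $\cF_s$-measurable kernels of the expansion of $u(t)$ in iterated It\^o integrals over $s<t_1<\dots<t_l<t$. The corresponding kernels of $\Psi(t)$ are $e^{a(t-t_l)}b\cdots b\,e^{a(t_1-s)}$. Let $\varphi_l$ be the Laplace transform of $\E[\eta u^{(l)}]$ in the $l+1$ gaps $t_1-s,\dots,t-t_l$. Choose $\eta$ so that some $\varphi_l\not\equiv0$, take the least such $l$, and set $N=l+1$.

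Let $a=-\operatorname{diag}(\mu_1,\dots,\mu_N)$ with $\mu_j>0$, and let $b$ be $\tau$ times the matrix of the cyclic permutation $j\mapsto j+1$. By the It\^o isometry, $\widehat u(a,b)$ is a power series in $\tau$ whose terms of order less than $l$ vanish. The only possibly nonzero entries of the coefficient of $\tau^l$ are $\varphi_l(\mu_j,\dots,\mu_{j+l})$, in positions $(j+l,j)$, with indices modulo $N$. These are $N$ nonzero analytic functions of $\mu$, so we can choose $\mu$ where none vanishes. The claim follows for small $\tau\ne0$.

In particular, the span $\sU_0$ of the entries of all the processes $\eta\Psi$ is dense in $\sU$. It is also closed under conjugation.

\emph{Step 2. Symbols.} Let $\mathscr F$ be the finite-dimensional space of operators $Fu=\beta u-\theta X$, where $\beta\in\C$, $\theta\in\C^{1\times n}$, and $X$ is the state with $x=0$. It\^o's formula for $X\otimes\eta\Psi$ gives $\widehat{Fu}=f\,\widehat u$, where
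$$f(a,b)=\beta I+(\theta\otimes I)\,(A\otimes I+I\otimes a+C\otimes b)^{-1}(B\otimes I+D\otimes b).$$
The inverted matrix is Hurwitz, because it generates the expected tensor product of two fundamental solutions that decay in mean square. Hence the \emph{symbol} $f$ is holomorphic on each $\mathscr D_N$. For $\eta=1$ and $v={\bf1}_{[s,s+h]}$ with $h$ small, $\widehat v(a,b)$ is invertible. It follows that $f$ is determined by $F$ and is linear in $F$. It also follows, on taking $u=F^{-1}v$, that $f(a,b)$ is invertible whenever $F$ is.

Let $\mathscr F_1$ be the closure of the set of invertible elements of $\mathscr F$ with norm one. This set is compact. Let $F\in\mathscr F_1$. By Hurwitz's theorem, on each $\mathscr D_N$ the function $\det f$ vanishes either nowhere or identically. Step 1, applied to some $Fu\ne0$, shows that it vanishes nowhere for one value of $N$. Since $f(-I,0)=f(-1,0)I$, we get $f(-1,0)\ne0$, and then $\det f$ vanishes nowhere for every $N$.

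By compactness, $f(a,b)^{-1}$ is bounded over $F\in\mathscr F_1$ for each fixed $(a,b)$. For invertible $F$ we have $\widehat{F^{-1}v}=f^{-1}\widehat v$. Thus, for each $\psi\in\sU_0$, the norm $\|(F^{-1})^\top\psi\|$ is bounded over the invertible $F\in\mathscr F_1$.

\emph{Step 3. Conclusion.} Suppose $\cK$ is not a multiple of the identity. For $z\notin\R$, \eqref{factor} and Remark \ref{nomf} give $\cK-z=\gamma F^\top F$ with $\gamma\in\C$ and an invertible $F\in\mathscr F_1$. Moreover,
$$|\gamma|\ge\|\cK-z\|\ge\tfrac12\operatorname{diam}\sigma(\cK)>0.$$
As in \eqref{green}, $\langle(\cK-z)^{-1}\psi,\psi\rangle$ is bounded on $\C\setminus\R$ for every $\psi\in\sU_0$. These vectors have absolutely continuous spectral measures, and they are dense.
\end{proof}

\section{Number of Bands}

In this section the control is scalar. Write $\iota\prec\jmath$ if $\jmath\ne\iota$ and $\jmath$ is accessible from $\iota$, and write $\iota\preceq\jmath$ if $\iota\prec\jmath$ or $\iota=\jmath$. Define
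$$c(\Lambda)=\#\big\{(\iota_1,\dots,\iota_l)\bigm|l\ge1,\ \iota_1\prec\iota_2\prec\dots\prec\iota_l\big\},$$
where the relation is required between consecutive terms. If two distinct regimes communicate, then $c(\Lambda)=\infty$. Otherwise $\preceq$ is a partial order, and $c(\Lambda)\le2^{m_0}-1$ is the number of its nonempty totally ordered subsets.

\begin{theorem}\label{count}
Let $m=1$, and fix $\Lambda$ and $\iota_0$ with every regime accessible from $\iota_0$. Let the state dimension and the coefficients vary subject to {\rm(H)}.

{\rm(i)} The supremum of the number of bands of $\cK$ is $3c(\Lambda)$.

{\rm(ii)} Among problems without mean-field terms, the supremum is $c(\Lambda)$.

{\rm(iii)} If $c(\Lambda)<\infty$, both suprema are attained with $n=m_0$ and all bands points. They are also attained with $n=2m_0$ and all bands of positive length.
\end{theorem}

\begin{proof}
In Steps 1--4 we assume $c(\Lambda)<\infty$. Let $c_\iota$ count the sequences that start at $\iota$. Then
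\begin{equation}\label{rec}
c_\iota=1+\sum_{\jmath\succ\iota}c_\jmath,\qquad 2c_\iota=1+\sum_{\jmath\succeq\iota}c_\jmath,\qquad c(\Lambda)=\sum_\iota c_\iota.
\end{equation}

\emph{Step 1. Reduction to one equation.} Order the indices by declaring $(k,\iota)\preceq(k',\jmath)$ when $k'\le k$ and $\iota\preceq\jmath$. The Riccati equation with index $p=(k,\iota)$ involves only the unknowns $P_q$ with $q\succeq p$. Likewise, $\cL_\Th$ is block triangular, so it is Hurwitz exactly when its diagonal blocks are.

Let $\Sigma_p$ be the set of real $z$ at which the subsystem with indices $q\succeq p$ has no stabilizing solution. By Theorem \ref{resolvent}, $\Sigma_{(2,\iota)}$ is the spectrum for the problem started in $\iota$. By Remark \ref{nomf}, $\Sigma_{(1,\iota)}$ is the spectrum for that problem with its mean-field terms deleted. Thus every $\Sigma_p$ is a finite union of compact intervals, and $\Sigma_q\subset\Sigma_p$ for $q\succeq p$.

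Fix $p=(k,\iota)$, put $\Gamma_p=\bigcup_{q\succ p}\Sigma_q$, and let $\Delta$ be a component of $\R\setminus\Gamma_p$. By Proposition \ref{basic}, the matrices $P_q(z)$, $q\succ p$, are uniquely defined, continuous and nonincreasing on $\Delta$. Insert them into the equation with index $p$. It becomes the ARE, at spectral parameter zero, of an auxiliary problem with one regime and no mean-field terms. The drift coefficients of this problem are $A_k(\iota)+\frac12\lambda_{\iota\iota}I$ and $B_k(\iota)$. Its diffusion coefficients are $C_1(\iota),D_1(\iota)$ if $k=1$, and zero if $k=2$. Its weight matrix, with coefficients evaluated at $\iota$, is
\begin{equation}\label{aux}
M_k(z)+\begin{pmatrix}\sum_{\jmath\succ\iota}\lambda_{\iota\jmath}P_{(k,\jmath)}(z)&0\\0&0\end{pmatrix}+{\bf1}_{\{k=2\}}(C_2,\ D_2)^\top P_{(1,\iota)}(z)\,(C_2,\ D_2).
\end{equation}
Its Lyapunov operators are the $p$-th diagonal blocks of the $\cL_\Th$, so it satisfies (H). Its Hessian $\mathcal T(z)$ is norm continuous and nonincreasing on $\Delta$. By Theorem \ref{resolvent}, $\mathcal T(z)$ is invertible exactly when $z\notin\Sigma_p$.

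\emph{Step 2. The upper bounds.} Since $m=1$, for $z\in\Delta\setminus\Sigma_p$ the factorization \eqref{factor} reads $\mathcal T(z)=\cR_p(z)F^*F$, where $\cR_p(z)$ is a nonzero real number and $F$ is real and invertible. Hence $\mathcal T(z)$ is uniformly positive or uniformly negative, according to the sign of $\cR_p(z)$. By monotonicity, uniform positivity holds on an initial segment of $\Delta$, and uniform negativity on a final segment. The remainder $\Sigma_p\cap\Delta$ is therefore an interval, possibly empty.

Call a component of $\Sigma_p$ \emph{new} if it does not meet $\Gamma_p$, and let $\nu_p$ be the number of new components. Each $\Delta$ contains at most one of them. If it contains one, then on $\Delta$ the function $\cR_p$ is positive to its left and negative to its right.

A component of $\Sigma_p$ that is not new contains a component of some $\Sigma_q$ with $q\succ p$. By induction, every component of $\Sigma_p$ contains a new component of some $\Sigma_q$ with $q\succeq p$. So $\Sigma_p$ has at most $\sum_{q\succeq p}\nu_q$ components, and $\Gamma_p$ has at most $\sum_{q\succ p}\nu_q$. Counting the intervals $\Delta$ for $p=(1,\iota)$ gives
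$$\nu_{(1,\iota)}\le1+\sum_{\jmath\succ\iota}\nu_{(1,\jmath)},\qquad\text{whence}\qquad\nu_{(1,\iota)}\le c_\iota.$$

For $p=(2,\iota)$ there is a better count. The function $\cR_p(z)=R_2-z+D_2^\top P_{(1,\iota)}(z)D_2$ does not involve $P_2$. It is continuous and strictly decreasing on each component of $\R\setminus\Sigma_{(1,\iota)}$, and every new component of $\Sigma_p$ contains one of its zeros. Thus
$$\nu_{(2,\iota)}\le1+\sum_{\jmath\succeq\iota}\nu_{(1,\jmath)}\le2c_\iota.$$
Summing, $\sigma(\cK)=\Sigma_{(2,\iota_0)}$ has at most $3c(\Lambda)$ bands. Without mean-field terms, $\sigma(\cK)=\Sigma_{(1,\iota_0)}$ has at most $c(\Lambda)$.

\emph{Step 3. Extremal examples.} Let $G=(I-\Lambda)^{-1}=\int_0^\infty e^{-t}e^{t\Lambda}dt$, so that $G_{\iota\jmath}>0$ when $\iota\preceq\jmath$. Take $n=m_0$, with standard basis $(e_\iota)$, and set
$$A_k=-\tfrac12I,\quad B_k=0,\quad C_k=Q_k=0,\quad S_k(\iota)=e_\iota^\top,\quad D_1(\iota)=\sum_{\jmath\succ\iota}e_\jmath,\quad D_2(\iota)=\sum_{\jmath\succeq\iota}e_\jmath.$$
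Then (H) holds with $\Phi=I$. Write $g_{k,\iota}=1/\cR_k(\iota)$. The AREs give $P_k(\iota)=-\sum_\jmath G_{\iota\jmath}\,g_{k,\jmath}\,e_\jmath e_\jmath^\top$, and they reduce to
\begin{equation}\label{dyson}
\frac1{g_{1,\iota}}=R_1(\iota)-z-\sum_{\jmath\succ\iota}G_{\iota\jmath}\,g_{1,\jmath},\qquad
\frac1{g_{2,\iota}}=R_2(\iota)-z-\sum_{\jmath\succeq\iota}G_{\iota\jmath}\,g_{1,\jmath}.
\end{equation}
This recursion defines rational functions of $z$. The diagonal blocks of $\cL_\Th$ are
$$Y\mapsto(\lambda_{\iota\iota}-1)Y+{\bf1}_{\{k=1\}}|g_{1,\iota}|^2\big(D_1(\iota)^\top YD_1(\iota)\big)e_\iota e_\iota^\top.$$
The second term is a nilpotent map, because $e_\iota^\top D_1(\iota)=0$. Every solution is therefore stabilizing. By Theorem \ref{resolvent}, $\sigma(\cK)$ is the set of all poles of the $g_{k,\iota}$.

We choose the numbers $R_k(\iota)$ one at a time, treating $q$ before $p$ whenever $q\succ p$. Suppose the functions already constructed have the form $\sum_jw_j/(\mu_j-z)$, with $w_j>0$ and $\mu_j$ real, and that no two of them share a pole. Let the next right-hand side in \eqref{dyson} have $N$ finite poles. It is rational of degree $N+1$, and it decreases from $+\infty$ to $-\infty$ on each of the $N+1$ complementary intervals. Its reciprocal thus has the same form, with $N+1$ poles. For all but finitely many values of $R_k(\iota)$, these differ from all earlier poles.

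By \eqref{rec}, $g_{1,\iota}$ has $c_\iota$ poles and $g_{2,\iota}$ has $2c_\iota$. So $\sigma(\cK)$ has $3c(\Lambda)$ points. Taking $D_2=D_1$ and $R_2=R_1$ instead gives $c(\Lambda)$ points without mean-field terms.

\emph{Step 4. Bands of positive length.} To either example add coordinates $Y^\iota$, $\iota\in\cM$, with
$$dY^\iota=\big(-\tfrac12Y^\iota+{\bf1}_{\{\alpha(t)=\iota\}}u\big)dt,$$
and add the running cost $\e\sum_\iota{\bf1}_{\{\alpha(t)=\iota\}}|Y^\iota|^2$. Hypothesis (H) persists. The Hessian changes by $O(\e)$ in norm, so its spectrum moves by $O(\e)$ in the Hausdorff distance. For small $\e>0$ the number of bands cannot decrease, and by Step 2 it stays the same.

Every band contains a new component of some $\Sigma_p$, $p=(k,\iota)$. If that component were a point $\lambda$, then $\mathcal T(\lambda)=0$ by continuity. We test $\mathcal T(\lambda)$ on deterministic $u$. In the auxiliary problem the old coordinates are zero or are Wiener integrals with a scalar exponential kernel. The coordinate $Y^\iota$ is deterministic, and the other added coordinates vanish. Hence
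$$\langle\mathcal T(\lambda)u,u\rangle=\kappa\|u\|^2+\Big(\e+\sum_{\jmath\succ\iota}\lambda_{\iota\jmath}\,\xi^\top P_{(k,\jmath)}(\lambda)\xi\Big)\|Y^\iota\|^2,$$
where $\kappa\in\R$ and $\xi$ is the basis vector of the coordinate $Y^\iota$.

The sum over $\jmath$ vanishes. To see this, apply \eqref{square} to the problem defining $\Sigma_{(k,\jmath)}$, with $x=x'=\zeta_k\xi$, $u'=0$ and $u$ the closed-loop control. The right side is $\xi^\top P_{(k,\jmath)}\xi$. The left side is zero, since $X'$ stays parallel to $\xi$ and the chain never visits $\iota$.

The map $u\mapsto Y^\iota$ is convolution with a decaying exponential, so it is not a multiple of an isometry. Therefore $\kappa\|u\|^2+\e\|Y^\iota\|^2$ does not vanish identically. This contradicts $\mathcal T(\lambda)=0$.

\emph{Step 5. Communicating regimes.} Now let $\iota\ne\jmath$ communicate, and let $l\ge1$. We construct a problem without mean-field terms that has at least $l+1$ bands. Let $\chi_\iota$ be multiplication by ${\bf1}_{\{\alpha(t)=\iota\}}$ and $H_\iota=\chi_\iota\sU$, and similarly for the other regimes. Put
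$$(Lu)(t)=\int_s^te^{-(t-r)/2}u(r)\,dW(r).$$
With $G$ as in Step 3, It\^o's formula for $G_{\alpha(t)\jmath}|Lu(t)|^2$ gives $\|\chi_\jmath Lu\|^2=G_{\iota\jmath}\|u\|^2$ for $u\in H_\iota$. Hence
$$U=G_{\iota\jmath}^{-1/2}\chi_\jmath L\chi_\iota+G_{\jmath\iota}^{-1/2}\chi_\iota L\chi_\jmath$$
is an isometry on $H_\iota\oplus H_\jmath$ that maps each summand into the other. Put $V_\jmath=H_\jmath\ominus UH_\iota$ and $V_\iota=H_\iota\ominus UH_\jmath$. Since $\Pi_2L=0$, the nonzero process $e^{-t}{\bf1}_{\{\alpha(t)=\jmath\}}$ belongs to $V_\jmath$. Define
$$O=U^{2l+1}\chi_\iota,\qquad O'=U^2\chi_\jmath,\qquad K=O+O^*,\qquad K'=O'+O'^*.$$

The operator $K+\e K'$ is a Hessian. Indeed, each of $O$ and $O'$ is a constant times a product $\chi L\chi\cdots L\chi$, where each $\chi$ is $\chi_\iota$ or $\chi_\jmath$. Such a product is an output of a cascade
$$dY^1=-\tfrac12Y^1dt+\chi u\,dW,\qquad dY^{r+1}=-\tfrac12Y^{r+1}dt+\chi Y^r\,dW.$$
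Stack the two cascades into one state $X$. Then (H) holds with a constant diagonal $\Phi$ whose positive entries strictly decrease along each cascade. Choose $S$ so that $S(\alpha)X=(O+\e O')u$, and take $Q=0$, $R=0$.

Since $O$ is a partial isometry with $O^2=0$, the operator $K^2$ is the orthogonal projection onto $(\ker K)^\perp$. The space $\ker K$ is the orthogonal sum of the control spaces of the other regimes and
$$H_\jmath\ominus U^{2l+1}H_\iota=\bigoplus_{r=0}^{l}U^{2r}V_\jmath\ \oplus\ \bigoplus_{r=0}^{l-1}U^{2r+1}V_\iota.$$
Let $K''$ be the compression of $K'$ to $\ker K$. On these two sums it acts as the adjacency matrix of a path with $l+1$ and $l$ vertices respectively, tensored with an identity. It is zero on the other regimes. So $\sigma(K'')$ is finite, and it contains the $l+1$ eigenvalues $2\cos\frac{\pi r}{l+2}$, $1\le r\le l+1$.

If $K''v=\mu v$ and $\|v\|=1$, then $v_\e=v-\e K(K'-\mu)v$ satisfies $(K+\e K'-\e\mu)v_\e=O(\e^2)$. Thus $\sigma(K+\e K')$ has a point within $O(\e^2)$ of $\e\mu$. If instead $\mu\notin\sigma(K'')$, the Schur complement of $K+\e K'-\e\mu$ on $\ker K$ is $\e(K''-\mu)+O(\e^2)$. It is invertible for small $\e>0$, so $\e\mu$ lies in the resolvent set. Taking one such $\mu$ between each two consecutive points of $\sigma(K'')$, we obtain at least $l+1$ bands.
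\end{proof}

For $m_0=1$ we have $c(\Lambda)=1$. The next example shows the effect of a single mean-field term.

\begin{example}
Let $n=m=m_0=1$ and $J=2\E\int_s^\infty Xu\,dt$. For the state equation
$$dX=-\tfrac12X\,dt+u\,dW,$$
the ARE is $P^2-zP+1=0$. The gain is $\Th=P$, and it is a stabilizer exactly when $|P|<1$. Hence $\sigma(\cK)=[-2,2]$, and the spectrum is purely absolutely continuous. For
$$dX=-\tfrac12X\,dt+\E[u]\,dW,$$
the recursion \eqref{dyson} gives $g_1=-1/z$ and $g_2=z/(1-z^2)$. Hence $\sigma(\cK)=\{-1,0,1\}$.
\end{example}

\section{Concluding Remarks}

Under (H), the regularized AREs determine the whole spectrum of the Hessian, whether or not the cost is convex. The spectrum has finitely many bands and is absolutely continuous off a finite set. For a scalar control, the supremum of the number of bands depends only on the accessibility relation of the chain, and conditional mean-field terms multiply it by three. We have not determined how the largest number of bands grows with $n$ when regimes communicate or when $m\ge2$. It would also be interesting to know, for a merely stabilizable system, which spectra can be produced by varying the preliminary feedback.

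\end{document}
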